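# Forecasting Vectors for Unknown Agents: Optimal Regret in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online forecasting of vector-valued outcomes for *unknown agents*, each of whom best responds to the forecast and wants low regret. The worst expected regret among such agents is the pseudo U-calibration error. For outcomes in the Euclidean ball of $\mathbb R^d$, an agent who learns on her own has regret $O(\sqrt T)$ in every dimension. A common forecast based on Follow-the-Perturbed-Leader guarantees only $O(d^{1/4}\sqrt T)$, and it was not known whether the dependence on $d$ is necessary. We show that the minimax error is $\Theta(\min\{d^{1/4}\sqrt T,\,T/\log T\})$ for all $d$ and $T$. For long horizons, the lower bound $d^{1/4}\sqrt T$ holds for every norm and is tight for forecasting $d$ binary events. We also determine the rate for $\ell_q$ balls and, up to logarithmic factors, for every compact outcome set in a Hilbert space.

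## 1 Introduction

Consider a forecaster who publishes predictions of a vector, such as tomorrow's delays on all roads of a city. In each round $t=1,\dots,T$ she announces $p_t\in\mathbb R^d$, while an adversary picks an outcome $y_t$ from a known set $\mathcal Y$. The outcome is then revealed.

The forecasts are used by agents whom she does not know. Each action of an agent has a loss that is affine and $1$-Lipschitz in the outcome, and the agent takes the action that would be best if $p_t$ were the mean of $y_t$. Her resulting loss $\ell(p_t,y_t)$ is a *proper loss*, and her regret is
$$\mathrm{Reg}_\ell=\sum_{t=1}^T\ell(p_t,y_t)-\inf_p\sum_{t=1}^T\ell(p,y_t).$$
Kleinberg et al. (2023) proposed to judge a forecaster by the regret of all such agents. The quantity $\sup_\ell\mathbb E[\mathrm{Reg}_\ell]$ is called the *pseudo U-calibration error*.

When the outcome is one of $K$ classes, the optimal error is $\Theta(\sqrt{KT})$ (Luo et al., 2024). The lower bound there comes from a single known loss. In the worst case, therefore, not knowing the agent costs nothing.

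For vector outcomes the known bounds leave a polynomial gap. An agent who runs mirror descent on her own actions has regret $O(\sqrt T)$ on the Euclidean ball and $O(\sqrt{T\log d})$ on the cube (see Orabona, 2019). For a common forecast on the ball, the smoothing analysis of Follow-the-Perturbed-Leader (FTPL) gives $O(d^{1/4}\sqrt T)$ (Duchi et al., 2012; Abernethy et al., 2014). To our knowledge, the best lower bound was the single-agent bound $\Omega(\sqrt T)$, which no argument with a known loss can improve. This leaves the question: *"Can one forecast serve all agents as well as they can serve themselves, and if not, how does its regret depend on the dimension?"* We answer both parts.

### 1.1 Contributions and Technical Overview

Our main result is that the minimax error on the Euclidean ball is $\Theta(\min\{d^{1/4}\sqrt T,\,T/\log T\})$. In particular, no dimension-free bound $O(T^{1-c})$ with $c>0$ is possible.

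- Section 3.1 gives the upper bounds. They adapt known techniques, namely perturbing the empirical mean and averaging with harmonic weights.
- Section 3.2 gives the lower bound, which is our main technical contribution and applies to all forecasters. The agent has a hidden chain of about $\sqrt d$ groups of actions, correlated with the *future* outcomes. A forecast built from past outcomes cannot reliably reach the good end of the chain, and adding noise favors the bad end.

The same construction settles several other outcome sets.

- For long horizons, every $d$-dimensional norm has error $\Omega(d^{1/4}\sqrt T)$ (Section 3.3).
- On the $\ell_q$ ball, the long-horizon rate is $\Theta(d^{\max\{1/(2q),1/4\}}\sqrt T)$ (Section 4.1). For $d$ binary events and small $\varepsilon$, average regret $\varepsilon$ takes $\Theta(\sqrt d/\varepsilon^2)$ rounds, whereas a lone agent needs $O(\log d/\varepsilon^2)$.
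- For every compact set in a Hilbert space, the Kolmogorov widths determine the rate up to powers of $\log T$ (Section 4.2). For Sobolev losses of smoothness $\beta$ in $n$ variables, the exponent of $T$ changes at $\beta=3n/4$.

### 1.2 Related Work

For finitely many classes, Frongillo et al. (2026) and the preprint arXiv:2612.25866 design forecasters whose regret adapts to the loss. For vector outcomes, Noarov et al. (2023) serve a known collection of agents. Roth and Shi (2024), Hu and Wu (2024), and Rivkin et al. (2026) control the swap regret of unknown agents. The last of these works obtains $\tilde O(d\sqrt{NT})$ for agents with $N$ actions. Tang et al. (2025) obtain dimension-free decision calibration for kernel losses when agents smooth their responses.

Calibration implies low regret for all agents. Its high-dimensional form is studied by Peng (2025), Fishelson et al. (2025), and Fishelson and Mohri (2026). Lower bounds for calibration or swap regret do not transfer to the weaker external regret considered here. Cohen and Hazan (2015) prove a lower bound for a class of FTPL algorithms with log-concave noise. Our forecaster may depend on the data in any way.

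Hidden chains of directions come from lower bounds for parallel convex optimization (Nemirovski, 1994). Bubeck et al. (2019) added a "wall" that hides the chain from queries with a large unexplored component. We adapt both ideas.

## 2 Preliminaries

**Notation:** Outcomes lie in a compact subset $\mathcal Y$ of a separable Hilbert space $\mathcal H$ with norm $|\cdot|$. Lipschitz constants refer to a norm $\|\cdot\|$. It equals $|\cdot|$, except when $\mathcal Y$ is specified as the unit ball of another norm on $\mathbb R^d$, in which case it is that norm. We write $B_q^d$ for the unit $\ell_q$ ball, $[k]=\{1,\dots,k\}$, and $\bar y_t=\frac1t\sum_{s\le t}y_s$. Throughout, $T\ge2$.

**Proper Losses:** Let $\mathcal L$ be the class of measurable $\ell:\mathcal H\times\mathcal H\to\mathbb R$ that are affine and $1$-Lipschitz in the second argument and satisfy $\ell(p,p)\le\ell(p',p)$ for all $p,p'$. The function $h(p)=\ell(p,p)$ is a minimum of $1$-Lipschitz affine functions, so it is concave and $1$-Lipschitz. Writing $g(p)$ for the slope of $\ell(p,\cdot)$, which is a supergradient of $h$ at $p$, we have
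$$\ell(p,y)=h(p)+\langle g(p),y-p\rangle\le h(y)+2\|y-p\|,\qquad \inf_p\sum_{t=1}^T\ell(p,y_t)=T\,h(\bar y_T).\tag{1}$$
When $\mathcal Y$ is a unit ball, every affine function bounded by $1$ on $\mathcal Y$ is $1$-Lipschitz. Conversely, $|\ell-h(0)|\le3$ on $\mathcal Y\times\mathcal Y$. In that case $\mathcal L$ is, up to normalization, the class of all bounded proper losses for the mean.

**Problem Setting:** The minimax pseudo U-calibration error is
$$\mathrm{Val}_T(\mathcal Y)=\inf_{\text{forecaster}}\ \sup_{\ell\in\mathcal L}\ \sup_{y_1,\dots,y_T\in\mathcal Y}\mathbb E[\mathrm{Reg}_\ell].$$
The forecaster may randomize and observes only past outcomes. Forecasts may be any points of $\mathcal H$, although our algorithms for balls stay in $\mathcal Y$. We will use the standard bound
$$\mathrm{Val}_T(\mathcal Y)\ge\operatorname{diam}(\mathcal Y)\sqrt{T/8}.\tag{2}$$
To see it, draw outcomes uniformly from two points at maximal distance. Give the agent two opposite actions with losses $\pm\operatorname{diam}(\mathcal Y)/2$ at these points, and apply Khintchine's inequality.

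**Types of Adversary:** Our lower bounds use outcome sequences fixed in advance. Our upper bounds also hold when $y_t$ depends on $p_1,\dots,p_{t-1}$.

## 3 Optimal Error on the Euclidean Ball

This section establishes the following result.

**Theorem 1.** *For all $d\ge1$ and $T\ge2$, with universal constants,*
$$\mathrm{Val}_T(B_2^d)=\Theta\Big(\min\Big\{d^{1/4}\sqrt T,\ \frac{T}{\log T}\Big\}\Big).$$

### 3.1 Algorithms

By (1), the empirical mean is the leader for every proper loss. Perturbing it therefore runs FTPL (Kalai and Vempala, 2005) for all agents at once, as Kleinberg et al. (2023) and Luo et al. (2024) do for class labels. We use bounded noise with small Fisher information.

> **Algorithm 1 (perturbed mean).** The parameters are a finite-dimensional subspace $F\subseteq\mathcal H$ with an orthonormal basis, a positive diagonal operator $Q$ on $F$, and a point $\bar y_0\in\mathcal Y$. In round $t$:
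> 1. Draw $\xi_t\in F$ with independent coordinates of density $\cos^2(\pi u/2)$ on $[-1,1]$.
> 2. Forecast $p_t=\bar y_{t-1}+Q\xi_t/\sqrt t$.

Let $\Pi$ be the orthogonal projection onto $F$. Call a symmetric positive semidefinite operator $M$ on $F$ *admissible* if $\langle v',Mv\rangle\le\pi\|v'\|\,|Q^{-1}v|$ for all $v,v'\in F$. The next two statements are proved in Appendix A.

**Lemma 1.** *Suppose that $\|Q\xi_t\|\le R$ always. Suppose also that $\langle\Pi v,M\Pi v\rangle\le B$ and $\|v-\Pi v\|\le\delta$ for all $v\in\mathcal Y-\mathcal Y$ and all admissible $M$. Then, for every $\ell\in\mathcal L$, Algorithm 1 satisfies*
$$\mathbb E[\mathrm{Reg}_\ell]\le(2R+B)\sqrt T+2\delta T.$$

**Corollary 1.** *Let $q\in[1,\infty]$ and $\kappa=d^{\max\{1/q,1/2\}}$. Then $\mathrm{Val}_T(B_q^d)\le19\sqrt{\kappa T}$, with forecasts in $B_q^d$.*

In very high dimension we use harmonic weights instead, an idea taken from the calibration work of Fishelson and Mohri (2026). We claim no novelty for the resulting bound, and prove it in Appendix B for completeness.

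**Lemma 2.** *For every $d$, $\mathrm{Val}_T(B_2^d)\le14\,T/\log T$, with forecasts in $B_2^d$.*

### 3.2 Lower Bound

The lower bound needs only a supply of outcomes that point in many directions. An *$m$-spread design* on $\mathcal Y$ is a finitely supported distribution $\mu$ on $\mathcal Y$, together with a bounded linear map $P$ from $\mathcal H$ to a Euclidean space, such that for $x\sim\mu$,
$$|Px|=1\ \text{ almost surely},\qquad\mathbb E\langle Px,v\rangle^2\le\frac{2|v|^2}{m}\ \text{ for all }v.\tag{3}$$
Write $\|P\|=\sup_{\|y\|\le1}|Py|$.

**Theorem 2.** *Let $k\in[T]$ and $L=\lfloor\log_2k\rfloor+1$.*

*(a) If $\mathcal Y$ has an $m$-spread design with $m\ge4000k^2$, then*
$$\mathrm{Val}_T(\mathcal Y)\ge\frac1{144\|P\|}\min\Big\{\sqrt{kT},\ \frac T{L^{3/2}}\Big\},$$
*even if the outcomes are restricted to the support of $\mu$.*

*(b) If $d\ge4000k^2$, then $\mathrm{Val}_T(B_2^d)\ge\frac1{144}\min\{\sqrt{kT},\,T/L\}$.*

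The full proof is in Appendix C. Here is its outline.

**Step 1:** We split time into $k$ phases. Phase $j$ introduces two fresh outcomes and favors one of them by $\varepsilon\approx\sqrt{k/T}$, which is too little to detect reliably within the phase. Other outcomes act as a clock that records which phases have ended.

**Step 2:** The agent's actions form levels $1,\dots,k+1$. In phase $j$, the clock penalizes the levels below $j$, and level $j$ bets on the wrong one of the two outcomes. The levels above $j$ have zero loss.

**Step 3:** The levels above $j$ vanish on everything seen so far. A forecast can single one of them out only through a component outside the span of the past. If this component has length $r$, it changes their predicted losses by about $r/\sqrt m$. However, it also gives each level an advantage of about $r/k$ over the next, because lower levels have more freedom in irrelevant directions. The second effect dominates when $k\ll\sqrt m$.

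**Step 4:** To move the agent past level $j$, the forecaster must therefore guess the favored outcome. She fails with constant probability, which costs $\Omega(\varepsilon)$ per round as long as the clock's penalty is at least that large.

*Proof of Theorem 1.* The upper bound is Corollary 1 together with Lemma 2. For the lower bound, use (2) if $d<4000$. Otherwise apply Theorem 2(b) with $k=\min\{T,\lfloor\sqrt{d/4000}\rfloor\}$. ∎

### 3.3 From the Euclidean Ball to Every Norm

John's theorem (John, 1948) states the following for any norm on $\mathbb R^d$. There are a linear map $P:\mathbb R^d\to\mathbb R^d$ with $|Py|\le\|y\|$ for all $y$, and a finitely supported distribution on the unit ball, such that $|Px|=1$ and $\mathbb E[(Px)(Px)^\top]=I/d$. This is a $d$-spread design. Theorem 2(a) and (2), with the same choice of $k$, give the next bound.

**Corollary 2.** *If $\mathcal Y$ is the unit ball of any norm on $\mathbb R^d$, then*
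$$\mathrm{Val}_T(\mathcal Y)=\Omega\Big(\min\Big\{d^{1/4}\sqrt T,\ \frac{T}{\log^{3/2}(2\min\{d,T\})}\Big\}\Big).$$

## 4 Bounds for Other Important Outcome Sets

### 4.1 Binary Events and $\ell_q$ Balls

**Theorem 3.** *Fix $q\in(1,\infty]$ and let $\kappa=d^{\max\{1/q,1/2\}}$. If $T\ge\kappa\log^4(2d)$, then $\mathrm{Val}_T(B_q^d)=\Theta(\sqrt{\kappa T})$, with constants depending only on $q$.*

For $q\ge2$ this follows from Corollaries 1 and 2. For $q<2$ the agent can hide a longer chain, as shown in Appendix D. As $q\to1$, the exponent of $d$ approaches the multiclass value $1/2$.

For $q=\infty$, the uniform distribution on $\{\pm1\}^d$ with $P=I/\sqrt d$ is a $d$-spread design. The lower bound thus holds for binary outcomes. For a small constant $c$ and any $\varepsilon\le c/\log^{3/2}(2d)$, average regret $\varepsilon$ for all agents takes $\Theta(\sqrt d/\varepsilon^2)$ rounds. The dependence on $d$ is exponentially worse than for a lone agent.

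### 4.2 Compact Sets in a Hilbert Space

Define the Kolmogorov widths of $\mathcal Y$ by
$$w_m=\inf_{A}\ \max_{y\in\mathcal Y}\operatorname{dist}(y,A),$$
where $A$ ranges over affine subspaces of dimension less than $m$.

**Theorem 4.** *There are universal constants $c,C>0$ such that, for every compact $\mathcal Y\subset\mathcal H$ and $\|\cdot\|=|\cdot|$,*
$$c\sup_{m\ge1}w_m\min\Big\{m^{1/4}\sqrt T,\frac T{\log^{3/2}T}\Big\}\ \le\ \mathrm{Val}_T(\mathcal Y)\ \le\ C\sqrt T\sum_{s\ge0:\,2^s\le T^2}2^{s/4}w_{2^s}.$$
*In particular, $\mathrm{Val}_T(\mathcal Y)$ equals $\sqrt T\max_{m\le T^2}m^{1/4}w_m$ up to constants and powers of $\log T$.*

The proof is in Appendix E. The upper bound uses a separate noise level at each scale, and its forecasts may leave the convex hull of $\mathcal Y$. The lower bound extracts a spread design from each width.

As an application, let the outcome be a point $\omega$ of the $n$-dimensional torus. Suppose that the loss of each action, as a function of $\omega$, has Sobolev $H^\beta$ norm at most $1$ up to an additive constant, where $\beta>n/2$. These losses are the $1$-Lipschitz affine functions of
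$$\Phi(\omega)=(\sqrt{\lambda_l}f_l(\omega))_{l\ge1},$$
where $(f_l)$ is the real Fourier basis and $\lambda_l\asymp l^{-2\beta/n}$. Forecasts are vectors in this feature space. A lone agent has regret $O(\sqrt T)$ for every $\beta>n/2$.

**Corollary 3.** *For these losses, the minimax error is $\Theta(\sqrt T)$ if $\beta>3n/4$, and $\tilde\Theta(T^{2-2\beta/n})$ if $n/2<\beta\le3n/4$.*

*Proof.* The Fourier basis is uniformly bounded, so truncation gives $w_m^2=O(\sum_{l\ge m}\lambda_l)$. For uniform $\omega$, the second moment of $\Phi(\omega)$ is $\operatorname{diag}(\lambda_l)$. Its mean squared distance from any linear subspace of dimension $m$ is therefore at least $\sum_{l>m}\lambda_l$. Hence $w_m\asymp m^{1/2-\beta/n}$, and Theorem 4 applies. ∎

## 5 Conclusion and Future Directions

For vector outcomes, serving unknown agents through one forecast is polynomially harder than serving any one known agent. We determined the optimal error on the Euclidean ball for all dimensions and horizons, on $\ell_q$ balls for long horizons, and on compact subsets of Hilbert space up to logarithms.

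Three questions remain: 1) the exact rate for general norms, such as the trace norm; 2) the analogue of Theorem 4 for forecasts confined to the convex hull of $\mathcal Y$; and 3) the rate for the stronger measure $\mathbb E[\sup_\ell\mathrm{Reg}_\ell]$, to which only our lower bounds apply.

## A Proofs of Lemma 1 and Corollary 1

*Proof of Lemma 1.* Let $h_t(x)=\mathbb E\,h(x+Q\xi/\sqrt t)$. The map $\eta\mapsto\mathbb E\,h(x+\eta Q\xi)$ is concave and even, so $h_{t-1}\le h_t\le h$.

Fix $x$ and consider $f(u)=h_t(x+u)$ for $u\in F$. A concave function on $F$ is differentiable almost everywhere, so $\nabla f(u)=\Pi\,\mathbb E\,g(x+u+Q\xi/\sqrt t)$. The noise density is $C^1$ with compact support. Differentiating it shows that $f$ is $C^2$ and
$$\langle v',-\nabla^2f(u)\,v\rangle=\sqrt t\;\mathbb E\big[\langle g(x+u+Q\xi/\sqrt t),v'\rangle\,\langle\sigma(\xi),Q^{-1}v\rangle\big].$$
Here the score $\sigma(\xi)$ has independent centered coordinates $-\pi\tan(\pi\xi_l/2)$, each of variance $\pi^2$. Since $|\langle g,v'\rangle|\le\|v'\|$, the operator $-\nabla^2f(u)/\sqrt t$ is admissible.

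Let $v=y_t-\bar y_{t-1}$ and $\bar g=\mathbb E_{\xi_t}g(p_t)$. By convexity, the two assumed bounds hold for this $v$. We have $\bar y_t=\bar y_{t-1}+v/t$. Applying Taylor's theorem along $\Pi v$ and the Lipschitz property along $v-\Pi v$ gives
$$h_t(\bar y_t)\ge h_t(\bar y_{t-1})+\frac{\langle\bar g,v\rangle}t-\frac B{2t^{3/2}}-\frac{2\delta}t.$$
Combining this with (1),
$$\mathbb E_{\xi_t}\ell(p_t,y_t)\le h_t(\bar y_{t-1})+\langle\bar g,v\rangle+\frac R{\sqrt t}\le t\,h_t(\bar y_t)-(t-1)h_t(\bar y_{t-1})+\frac{R+B/2}{\sqrt t}+2\delta.$$
Since $h_{t-1}\le h_t\le h$, the right side sums to at most $T h(\bar y_T)+(2R+B)\sqrt T+2\delta T$. This holds for every outcome sequence, and $\xi_t$ is independent of $y_1,\dots,y_t$. Taking expectations proves the claim, also for adaptive adversaries. ∎

*Proof of Corollary 1.* Take $F=\mathbb R^d$ and $Q=\sqrt\kappa\,d^{-1/q}I$. Then $R=\sqrt\kappa$ and $\delta=0$. If $\|v\|_q\le2$, then $|v|\le2\kappa d^{-1/q}$, so we may take $B=4\pi\sqrt\kappa$.

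To keep the forecasts in the ball, run the algorithm on $y'_t=(1-\gamma_t)y_t$, where $\gamma_t=\min\{1,R/\sqrt t\}$. When $\gamma_t=1$, forecast $0=y'_t$ instead, which by properness cannot increase the loss on $y'_t$. When $\gamma_t<1$, we have $\|\bar y'_{t-1}\|\le1-\gamma_t$ and the noise has norm at most $\gamma_t$, so $p_t\in B_q^d$.

Replacing $y'_t$ by $y_t$ changes the regret by at most $2\sum_t\gamma_t\le4R\sqrt T$. The total is at most $(6+4\pi)\sqrt{\kappa T}\le19\sqrt{\kappa T}$. ∎

## B Proof of Lemma 2

Normalize $h(0)=0$, so that $|\ell|\le3$ on the ball. Set $y_t=0$ for $t\notin[T]$. Let $H=\sum_{r=1}^T1/r$ and $\alpha_r=1/(rH)$, and define
$$u_s=\sum_{r=1}^T\alpha_ry_{s-r},\qquad u'_s=\sum_{r=1}^T\alpha_ry_{s+r}.$$
In round $t$, forecast $u_{t-r}$ with probability $\alpha_r$.

Shifting a range of summation by $r$ changes $2r$ terms, and $\sum_r r\alpha_r=T/H$. Since $\ell$ is affine in the outcome, (1) gives
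$$\sum_{t=1}^T\sum_r\alpha_r\ell(u_{t-r},y_t)\le\sum_{s=1}^T\ell(u_s,u'_s)+\frac{6T}H\le\sum_{s=1}^Th(u'_s)+2\sum_{s=1}^T|u'_s-u_s|+\frac{6T}H.$$
We have $|\sum_{s=1}^Tu'_s-\sum_{t=1}^Ty_t|\le T/H$. By concavity and the Lipschitz property, the first sum on the right is at most $Th(\bar y_T)+T/H$.

For the second sum, $H(u'_s-u_s)=\sum_{t\ne s}y_t/(t-s)$. Hilbert's inequality (Hardy et al., 1952) states that the matrix with entries $1/(t-s)$ and zero diagonal has operator norm at most $\pi$. Applying it to each coordinate gives $\sum_s|u'_s-u_s|^2\le\pi^2T/H^2$. Hence $\sum_s|u'_s-u_s|\le\pi T/H$.

The expected regret is therefore at most $(7+2\pi)T/H\le14\,T/\log T$. ∎

## C Proof of Theorem 2

We prove part (a) by drawing the agent and the outcomes jointly at random, independently of the forecaster's randomness. By averaging, a lower bound on the expected regret then holds for some fixed agent and sequence.

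**Step 1: The outcomes.** We use the dyadic intervals of Fenwick (1994). For $l\in[k]$, let $I_l=\{l-2^\nu+1,\dots,l\}$, where $2^\nu$ is the largest power of two dividing $l$. They have two properties.

- Each $i\in[k]$ lies in at most $L$ intervals $I_l$, at most one of each length. All of them have $l\ge i$.
- The binary expansion of $j-1$ partitions $[j-1]$ into intervals $I_l$, $l\in S_j$, where $S_j\subseteq[j-1]$ and $|S_j|\le L$.

Draw $4k$ independent points from $\mu$, arranged into *test pairs* $(x_j^+,x_j^-)$ and *clock pairs* $(z_j^+,z_j^-)$ for $j\in[k]$. Draw independent uniform signs $\theta_1,\dots,\theta_k$.

Split $[T]$ into $k$ consecutive phases of length at most $N=\lceil T/k\rceil$, and set $\varepsilon=1/(4\sqrt N)\ge\frac16\sqrt{k/T}$. Let $\rho_j=1-|S_j|/(2L)\ge1/2$. In phase $j$, draw the outcomes independently as follows:
$$y_t=z_l^+\ \text{ with probability }\frac1{2L}\text{ for each }l\in S_j,\qquad y_t=x_j^\pm\ \text{ with probability }\frac{\rho_j\pm\theta_j\varepsilon}2.$$

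**Step 2: The agent.** Let $u_1,\dots,u_{4k}$ be the images of the points under $P$, with span $V$ and Gram matrix $G$. Let $\mathcal E$ be the event $\|G-I\|_{\mathrm{op}}\le1/2$. By (3) and Markov's inequality,
$$\Pr(\mathcal E^c)\le4\,\mathbb E\|G-I\|_F^2\le128k^2/m.\tag{4}$$
Outside $\mathcal E$, the agent's loss is identically zero.

On $\mathcal E$, let $u_1^*,\dots,u_{4k}^*\in V$ be the dual basis, so that $\langle u_a^*,u_b\rangle=\mathbf 1[a=b]$. Let $\phi_j$ be the dual vector of $x_j^+$ minus that of $x_j^-$. Define $\psi_j$ in the same way from $(z_j^+,z_j^-)$. Put
$$b_i=\theta_i\phi_i+L^{-1/2}\sum_{l:\,i\in I_l}\psi_l\quad(i\in[k]),\qquad b_{k+1}=0.$$
The actions of *level* $i\in[k+1]$ are the vectors
$$a=b_i+\frac{k+1-i}k\,v,\qquad v\in V^\perp,\ |v|\le1.$$
Action $a$ has loss $\langle a,Py\rangle$.

The dual basis has Gram matrix $G^{-1}\preceq2I$, so $|b_i|^2\le8$ and $|a|\le3$. After division by $3\|P\|$, the best-response loss therefore belongs to $\mathcal L$. The zero action is available, so the regret is at least the agent's total loss.

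Minimizing over $v$ shows that the best response to $p$ uses a level that minimizes
$$\langle b_i,Pp\rangle+\frac ik\,D,\qquad D=\operatorname{dist}(Pp,V).\tag{5}$$
The agent breaks ties toward the lowest level.

The component $v$ contributes no loss on any outcome that is played. Given the points, the signs and the past, the expected loss in phase $j$ of any action of level $i$ is
$$\lambda:=\frac1{2L^{3/2}}\ \text{ if }i<j,\qquad\varepsilon\ \text{ if }i=j,\qquad0\ \text{ if }i>j.\tag{6}$$
The first case holds because exactly one $l\in S_j$ has $i\in I_l$.

**Step 3: The higher levels are hidden.** Fix a round $t$ in phase $j$, and let $D=\operatorname{dist}(Pp_t,V)$. On $\mathcal E$, define
$$X_i=\langle b_j-\theta_j\phi_j-b_i,\ Pp_t\rangle\qquad(j<i\le k+1).$$
We claim that
$$\Pr\Big(\mathcal E\text{ holds and }X_i\le\frac{i-j}kD\text{ for all }i>j\Big)\ge\frac78.\tag{7}$$

Call test pairs $1,\dots,j$ and clock pairs $1,\dots,j-1$ *old*, and the other pairs *new*. Condition on the old points, all signs, the outcomes before round $t$, and the forecaster's randomness. Then $p_t$ is fixed, and the new points are still independent draws from $\mu$. Let $K\le4k$ be their number.

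Let $e$ be the component of $Pp_t$ orthogonal to the images of the old points, and let $r=|e|$. Then $D=\operatorname{dist}(e,V)$. Let $\chi_a=\langle u_a,e\rangle$ for $a\in[4k]$. This vanishes for old $a$, so (3) gives $\mathbb E|\chi|^2\le2Kr^2/m$.

For new $a$, the vector $u_a^*$ is orthogonal to the images of the old points. On $\mathcal E$ we therefore have
$$\zeta_a:=\langle u_a^*,Pp_t\rangle=\langle u_a^*,e\rangle=(G^{-1}\chi)_a,\qquad\sum_{a\text{ new}}\zeta_a^2\le4|\chi|^2.$$
Permuting the new points preserves their law and the event $\mathcal E$, and it permutes the $\zeta_a$. Hence $\mathbb E[\zeta_a^2\mathbf 1_{\mathcal E}]\le8r^2/m$ for each new $a$.

For each new pair $(a,a')$, consider $(\zeta_a-\zeta_{a'})\mathbf 1_{\mathcal E}$. Its second moment is at most $32r^2/m$. These variables are orthogonal, because swapping the points of one pair negates its variable and fixes the others.

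Each $X_i$ is a linear combination of these pair differences. It involves only new pairs, since an interval $I_l$ containing $i$ or $j$ has $l\ge j$. There is at most one coefficient of size $1$ and at most $2L$ of size $L^{-1/2}$. Thus
$$\mathbb E[X_i^2\mathbf 1_{\mathcal E}]\le96r^2/m.$$

If $r=0$, then on $\mathcal E$ all $X_i$ vanish and the inequalities in (7) hold. If $r>0$, Markov's inequality gives
$$\Pr\Big(\mathcal E\text{ and }|X_i|>\frac{(i-j)r}{\sqrt2\,k}\text{ for some }i>j\Big)\le\frac{192k^2}m\sum_{s\ge1}\frac1{s^2}\le\frac{316k^2}m.$$
Moreover, on $\mathcal E$ we have $D^2=r^2-\chi^\top G^{-1}\chi\ge r^2-2|\chi|^2$. Therefore
$$\Pr\big(\mathcal E\text{ and }D<r/\sqrt2\big)\le\Pr(|\chi|^2>r^2/4)\le32k/m.$$
Remove the conditioning and add (4). The total failure probability is at most $476k^2/m\le1/8$, which proves (7).

**Step 4: The sign is hard to guess.** Set $\phi_j=0$ outside $\mathcal E$. Now condition on all points, all signs other than $\theta_j$, the earlier phases, and the forecaster's randomness. These are jointly independent of $\theta_j$. Since $\phi_j$ depends only on the points, $\langle\phi_j,Pp_t\rangle$ is then a function of fewer than $N$ outcomes of phase $j$.

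The Kullback–Leibler divergence between the laws of one outcome under $\theta_j=1$ and $\theta_j=-1$ is at most
$$\varepsilon\log\frac{\rho_j+\varepsilon}{\rho_j-\varepsilon}\le8\varepsilon^2.$$
By Pinsker's inequality, the two laws of the observed outcomes have total variation distance at most $2\varepsilon\sqrt N=1/2$. Hence $\theta_j\langle\phi_j,Pp_t\rangle\le0$ with probability at least $1/4$.

With probability at least $1/8$, this event and the event in (7) both occur. In that case, for every $i>j$,
$$\langle b_j-b_i,Pp_t\rangle=\theta_j\langle\phi_j,Pp_t\rangle+X_i\le\frac{i-j}kD.$$
By (5), the agent then chooses a level at most $j$.

All the values in (6) are nonnegative, so each round has expected loss at least $\frac18\min\{\varepsilon,\lambda\}$. Summing over the rounds and dividing by $3\|P\|$ proves part (a).

**Part (b).** Let $\mu$ be uniform on the standard basis, with $P=I$ and $m=d$. We strengthen the clock. In phase $j$, with probability $1/2$, play
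$$c_j=L^{-1/2}\sum_{l\in S_j}z_l^+,$$
or play $0$ if these points are not distinct. Play the test pair as before, with $\rho_j=1/2$.

The clock outcome lies in $B_2^d\cap V$ and depends only on old points. On $\mathcal E$ all points are distinct, and $\langle b_i,c_j\rangle=\mathbf 1[i<j]/L$. So (6) holds with $\lambda=1/(2L)$, and Steps 3 and 4 are unchanged. ∎

*Remark.* The tie-breaking rule is inessential. Adding a constant $i\eta$ to the losses of level $i$ makes the comparison in Step 4 strict. It lowers the bound by at most $(k+1)\eta T$ before rescaling, and $\eta>0$ can be arbitrarily small.

## D Proof of Theorem 3 for $1<q<2$

Corollary 1 gives the upper bound. For the lower bound, assume $4k\le d/2$ and make three changes in Appendix C.

- The points are $4k$ standard basis vectors sampled uniformly without replacement, and $P=I$. Thus $G=I$.
- The factor $L^{-1/2}$ in $b_i$ becomes $L^{-1}$. Thus (6) holds with $\lambda=1/(2L^2)$.
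- The vector $v\in V^\perp$ ranges over the unit ball of the norm dual to $\ell_q$.

Every action has dual norm at most $|b_i|+1\le3$. Formula (5) holds with $D$ equal to the $\ell_q$ norm of $p$ on the unsampled coordinates. Only (7) needs a new proof.

Condition as in Step 3, and let $r$ be the $\ell_q$ norm of $p_t$ outside the old coordinates. The case $r=0$ is again immediate. Each new point is uniform on at least $d/2$ coordinates, so $\mathbb E|\zeta_a|^q\le2r^q/d$. Since $D^q=r^q-\sum_{a\text{ new}}|\zeta_a|^q$, Markov's inequality gives $\Pr(D<r/2)\le16k/d$.

Each $X_i$ is a combination of new $\zeta_a$ whose coefficients have absolute sum at most $6$. Hence $\mathbb E|X_i|^q\le2\cdot6^qr^q/d$, and
$$\Pr\Big(|X_i|>\frac{(i-j)r}{2k}\text{ for some }i>j\Big)\le\frac{2(12k)^q}d\sum_{s\ge1}s^{-q}.$$
So (7) holds for $k=\lfloor c_qd^{1/q}\rfloor$ with a sufficiently small $c_q>0$.

We obtain $\mathrm{Val}_T(B_q^d)=\Omega(\min\{\sqrt{kT},T/L^2\})$. For $T\ge\kappa\log^4(2d)$ this is $\Omega(\sqrt{\kappa T})$. If $k=0$, then $d$ is bounded in terms of $q$, and (2) suffices. ∎

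## E Proof of Theorem 4

**Upper bound.** Let $S=\lfloor2\log_2T\rfloor$. If $w_{2^s}=0$ for some $s\le S$, replace $S$ by the first such $s$. For each $s\le S$, choose an affine subspace of dimension less than $2^s$ that is within $2w_{2^s}$ of every point of $\mathcal Y$. Let $F_s$ be the sum of the direction spaces chosen at scales $0,\dots,s$. Then $F_0=\{0\}$, $\dim F_s<2^{s+1}$, and $\operatorname{dist}(v,F_s)\le4w_{2^s}$ for all $v\in\mathcal Y-\mathcal Y$.

Run Algorithm 1 with $F=F_S$. On the orthogonal complement of $F_s$ in $F_{s+1}$, let $Q$ be multiplication by $2^{-s/4}w_{2^s}$. Write $W=\sum_{s\le S}2^{s/4}w_{2^s}$.

An admissible $M$ satisfies $\|MQ\|_{\mathrm{op}}\le\pi$. The symmetric operator $Q^{1/2}MQ^{1/2}$ is similar to $MQ$, so $M\preceq\pi Q^{-1}$. Lemma 1 therefore applies with
$$R=2W,\qquad B=16\pi W,\qquad\delta=4w_{2^S}.$$
Either $\delta=0$ or $\sqrt T<2^{(S+1)/4}$. In both cases $\delta T=O(W\sqrt T)$, which proves the upper bound.

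**Lower bound.** We use a regularized form of the optimal design argument of Kiefer and Wolfowitz (1960).

**Lemma E.1.** *If $0<w<w_m$, then $\mathcal Y$ has an $m$-spread design with $\|P\|\le\sqrt2/w$.*

*Proof.* Replace $\mathcal Y$ by a finite net whose $m$-th width still exceeds $w$, and work in its span. For a distribution $\mu$ on the net, let $\Sigma=\mathbb E_\mu[xx^\top]$ and $A=w^2I+m\Sigma$. Choose $\mu$ to maximize $\log\det A$. The first-order conditions give
$$y^\top A^{-1}y\le\gamma:=\operatorname{tr}(A^{-1}\Sigma)$$
for every $y$ in the net, with equality on the support of $\mu$.

Suppose that $\gamma<1/2$. Each eigenvalue of $\Sigma$ that is at least $w^2/m$ contributes at least $1/(2m)$ to $\gamma$. The corresponding eigenvectors therefore span a subspace $U$ of dimension less than $m$. On $U^\perp$ we have $A\preceq2w^2I$, so $\operatorname{dist}(y,U)^2\le2w^2\gamma<w^2$ for every $y$ in the net. This contradicts the choice of the net.

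Hence $\gamma\ge1/2$. Let $P$ be the orthogonal projection onto the span, followed by $(\gamma A)^{-1/2}$. Then $|Px|=1$ on the support of $\mu$, $P\Sigma P^\top\preceq I/(\gamma m)\preceq2I/m$, and $\|P\|\le\sqrt2/w$. ∎

For $m\ge4000$ with $w_m>0$, apply Theorem 2(a) with $k=\min\{T,\lfloor\sqrt{m/4000}\rfloor\}$ and $w=w_m/2$. For $m<4000$, apply (2) together with $w_m\le\operatorname{diam}(\mathcal Y)$. This proves the lower bound of Theorem 4. ∎
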